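# Wavelet spectrum estimation with fewer than four moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mean integrated squared error of spectral density estimation over Besov balls $B^m_{p,q}$, with $p,q\ge1$ and $m\ge\max(1/2,1/p)$, from $N$ observations of a possibly nonlinear stationary series. The series is a function of independent innovations and can be approximated in $L^\nu$, $\nu>2$, with error $O(L^{-a})$ from the innovations within lag $L$.

For $a=1/2$, the minimax risk has exact order $N^{-2m/(2m+1)}+N^{-2+4/\nu}$, and a single wavelet threshold estimator attains it without knowing any parameter of the class. Under the cumulant condition of Fryzlewicz, Nason and von Sachs (2008), the same estimator attains their rate without its logarithmic factor.

For $0<a<1/2$, $p\le2$ and $\nu\le4$, we determine the minimax rate up to logarithms. It has a regime in which tails, dependence and spatial inhomogeneity interact, so that the risk exceeds the sum of their separate costs by a power of $N$. We also show that joint adaptation to smoothness, tails and dependence fails once such values of $a$ are admitted.

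**Key words:** spectral density, heavy tails, near-epoch dependence, wavelet thresholding, minimax rate, adaptation.

## 1 Introduction

Smoothing the periodogram is the standard nonparametric route to the spectral density of a stationary time series (Brillinger, 1981). Spectra of uneven regularity call for nonlinear smoothers, which are usually assessed over Besov balls $B^m_{p,q}$. For a Gaussian series of length $N$, the benchmark for the mean integrated squared error is $N^{-2m/(2m+1)}$. For Hölder classes this goes back to Bentkus (1985).

One line of work retains the Gaussian assumption. Comte (2001) obtained minimax adaptation over Besov balls by model selection. Bigot et al. (2009) and Klockmann and Krivobokova (2024) treat other losses and construct positive estimators.

A second line, due to Neumann (1996), replaces Gaussianity by bounds on cumulants of every order. Our starting point is Theorem 3.1 of Fryzlewicz, Nason and von Sachs (2008), whose wavelet-Fisz thresholds are local averages of the periodogram. That theorem gives the rate $(\log N/N)^{2m/(2m+1)}$ for $m,p\ge1$, provided that the spectrum is also continuous, of bounded variation and bounded away from zero.

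Both lines require all moments, which excludes typical GARCH models. If the fourth moment is infinite, the empirical wavelet coefficients need not even have a variance. There is related work on lag-window estimators for nonlinear series (Shao and Wu, 2007), on tail-robust autocovariance estimators (Xu et al., 2026), and on wavelet regression with polynomial tails (Averkamp and Houdré, 2005; Neumann and Leucht, 2025). To our knowledge, it does not give Besov minimax rates for the spectrum.

We obtain such rates for near-epoch dependent series with $\nu>2$ moments, when $m\ge\max(1/2,1/p)$. If the dependence decays at the classical rate $L^{-1/2}$, the Gaussian rate is attainable exactly when
$$\nu\ge\frac{4m+2}{m+1}.$$
This threshold is always below four, and equals three for $m=1$. One estimator attains the exact minimax order on both sides of it. The same estimator has risk $O(N^{-2m/(2m+1)})$ under the cumulant condition, with no side conditions on the spectrum.

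For slower decay, and for $p\le2$ and $\nu\le4$, we find the minimax exponent. It is the smallest of four terms, one of which involves the smoothness, the index $p$, the tails and the dependence together.

Section 2 gives the assumptions and the motivation. Section 3 constructs the adaptive estimator and states its rate, and Section 4 treats slowly decaying dependence. All proofs are in the Appendix. The numerical constants in our estimators were chosen for the proofs, and we make no claims about finite-sample performance.

## 2 Set-up and motivation

### 2.1 Model and assumptions

We observe $X_1,\dots,X_N$ from a real, zero-mean, second-order stationary process with spectral density $f$. Integrals, convolutions and the norms $\|\cdot\|_r$ refer to the measure $d\omega/2\pi$ on $[-\pi,\pi]$, and $\operatorname{cov}(X_t,X_{t+h})=\int f(\omega)e^{ih\omega}$. We write $\|v\|$ for the Euclidean norm and $\|Z\|_{(\mu)}=(E\|Z\|^\mu)^{1/\mu}$. The Fejér kernel is $F_L(\omega)=L^{-1}|\sum_{t=1}^Le^{it\omega}|^2$.

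We work under either of the following assumptions.

**Assumption 2.1** *For given positive constants $c_2,c_3,\dots$,*
$$\sup_{t_1}\sum_{t_2,\dots,t_k}|\operatorname{cum}(X_{t_1},\dots,X_{t_k})|\le c_k,\qquad k\ge2.$$

Fryzlewicz et al. (2008) assume this with $c_k=C^k(k!)^{1+\gamma}$.

**Assumption 2.2** *$X_t=\varphi((\epsilon_{t+u})_{u\in\mathbb Z})$ for an i.i.d. sequence $(\epsilon_u)$ and a measurable $\varphi$. With $X_t^{(L)}=E(X_t\mid\epsilon_u:|u-t|<L)$, and for given $\nu>2$, $0<a\le1/2$ and $K>0$,*
$$\|X_t-X_t^{(L)}\|_{(\nu)}\le K(1+L)^{-a},\qquad L=0,1,2,\dots$$

This is near-epoch dependence in the tradition of McLeish (1975). The case $L=0$ bounds the $\nu$th moment. The assumption holds for linear processes with innovations in $L^\nu$ whose squared coefficients have tail sums $O(L^{-2a})$, and for their centred Lipschitz transforms. It also holds for GARCH(1,1) processes with $\nu$ moments (see Hörmann, 2008). Throughout, we put
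$$b=1-2/\nu,\qquad \kappa=1/2+b-2a.$$

### 2.2 Motivation for our approach

This subsection is heuristic. With a band-limited wavelet, a periodogram coefficient at scale $j$ involves only products $X_tX_u$ with $|t-u|$ of order $2^j$. If $X$ is replaced by an approximation of shorter dependence range, the two factors become independent, and their product has $\nu$ moments instead of $\nu/2$. This part of the noise is spread evenly over locations, so thresholding can remove it.

The remaining noise is heavy-tailed. For $a=1/2$ and $\nu<4$, however, its Euclidean norm over *all* coefficients is only of order $N^{-b}$. This is the error already incurred in estimating a single variance from $\nu$ moments (cf. Devroye et al., 2016).

For $a<1/2$ there is a further obstacle. A level shift of duration $\ell$, occurring about once in $N$ steps, can contribute a spectral peak of $L_2$ norm $\ell^\kappa N^{-b}$ and still be absent from the sample. The Besov constraint limits how narrow such a peak can be, and this couples the parameters.

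## 3 Adaptive wavelet estimation of the spectrum

### 3.1 Wavelets and Besov balls

Let $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be the orthonormal periodised wavelets generated by a rapidly decreasing Meyer wavelet with $\psi(1-x)=\psi(x)$ (Daubechies, 1992). Level $j=-1$ consists of the constant function $1$. The letter $n=n_j=\max(2^j,1)$ always denotes the size of level $j$. For $v\in\mathbb R^n$, let $|v|_r=(n^{-1}\sum_k|v_k|^r)^{1/r}$.

With $\alpha_j=(\int f\psi_{j,k})_k$, the ball $B^m_{p,q}(R)$ is defined by
$$\big\|(n_j^{m+1/2}|\alpha_j|_p)_{j\ge-1}\big\|_{\ell_q}\le R.$$
Other standard definitions change only the radius. We always assume
$$1\le p,q\le\infty,\qquad m\ge\max(1/2,1/p),\qquad R>0,\tag{1}$$
and write $s=m+1/2-1/p$. The range (1) contains all $m,p\ge1$.

Let $\mathcal P_{\rm cum}$ and $\mathcal P(\nu,a)$ be the classes of processes with $f\in B^m_{p,q}(R)$ that satisfy Assumptions 2.1 and 2.2, respectively. Put
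$$\mathcal R_N(\hat f,\mathcal P)=\sup_{\mathcal P}E\|\hat f-f\|_2^2,\qquad \mathcal R_N^*(\mathcal P)=\inf_{\hat f}\mathcal R_N(\hat f,\mathcal P).$$

### 3.2 Construction of the estimator

Let $T$ be the largest power of two with $9T\le N$, and take the first nine consecutive segments of length $T$. Let $J$ be the largest integer with $2^J\le T^{2/3}$. On each segment, proceed as follows.

1. Compute the periodogram $I(\omega)=T^{-1}|\sum_tX_te^{-it\omega}|^2$ and the coefficients $y_{j,k}=\int I\psi_{j,k}$, $j\le J$.
2. With $h_T=\lceil T^{1/6}\rceil$, set $\lambda=12\,T^{-1/2}\big(\|F_{h_T}*I\|_6+1/\log T\big)$.
3. At each level, order the coefficients as $|y_{(1)}|\ge\dots\ge|y_{(n)}|$. Retain the $\hat d$ largest and set the others to zero, where $\hat d$ minimises
$$\sum_{i>d}y_{(i)}^2+\lambda^2n^{1/3}d^{2/3},\qquad 0\le d\le n.$$

Let $\hat f_1,\dots,\hat f_9$ be the resulting wavelet sums. The estimator $\hat f$ is the positive part of their pointwise median, projected onto the $L_2$ ball of radius $\log N$.

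Scaling thresholds by averages of the periodogram is the idea of Fryzlewicz et al. (2008). We use one global norm of these averages, much as Comte (2001) does. Step 3 is penalised selection in the manner of Birgé and Massart (2001), with a polynomial penalty. The median over segments goes back to Nemirovsky and Yudin (1983).

### 3.3 Exact rate of mean-square convergence

**Theorem 3.1** *Assume (1), and let $N\to\infty$.*

*(a) For every $\nu>2$ and $\mathcal P=\mathcal P(\nu,1/2)$,*
$$\mathcal R_N(\hat f,\mathcal P)\asymp\mathcal R^*_N(\mathcal P)\asymp N^{-2m/(2m+1)}+N^{-2+4/\nu}.$$

*(b) For $\mathcal P=\mathcal P_{\rm cum}$,*
$$\mathcal R_N(\hat f,\mathcal P)\asymp\mathcal R^*_N(\mathcal P)\asymp N^{-2m/(2m+1)}.$$

The estimator depends only on the data. Part (b) covers every class in Theorem 3.1 of Fryzlewicz et al. (2008) and, with a different estimator, removes the logarithm. In both parts the spectrum may vanish or have unbounded variation.

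## 4 Slowly decaying dependence

The exponent $a=1/2$ cannot be lowered in Theorem 3.1(a), because Section A.7 shows that $\mathcal R_N^*(\mathcal P(\nu,a))\ge cN^{-2a}$. Adding this term to the rate is still not enough. Define
$$\rho=\min\Big\{\frac m{2m+1},\ a,\ b,\ \frac{bs}{s+1/2+b-2a}\Big\}.\tag{2}$$

We use a second estimator $\check f$, which depends on the class. Take $M=2\lceil\log N\rceil+1$ segments whose length $T$ is the largest power of two with $MT\le N$. For each level with $n\le N^{\rho/s}$, take the coordinatewise median of the $M$ vectors $y_j$. Soft-threshold it at $\tau=N^{-1/2}\log^2N$ and project it onto the Euclidean ball of radius $Rn^{-s}$. Set all other levels to zero.

**Theorem 4.1** *Assume (1), $p\le2$, $2<\nu\le4$ and $0<a\le1/2$. For $\mathcal P=\mathcal P(\nu,a)$ there are $c,C>0$ such that, for large $N$,*
$$cN^{-2\rho}\le\mathcal R_N^*(\mathcal P)\le\mathcal R_N(\check f,\mathcal P)\le CN^{-2\rho}(\log N)^C.$$

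As an example, take $m=1$ and $p=2$, and ignore logarithms. The Gaussian rate $N^{-2/3}$ holds for $(\nu,a)=(3,1/2)$ and for $(\nu,a)=(4,1/3)$. For $(\nu,a)=(3,1/3)$, the first three terms of (2) all equal $1/3$, yet the rate is $N^{-4/7}$. With $p=1$ in place of $p=2$, it becomes $N^{-1/2}$.

Some knowledge of the class is unavoidable here.

**Theorem 4.2** *Let $0<a<1/2$, $\nu=2/(1-a)$ and $p=2$, and let $m_1>m_0\ge1/2$ with $m_0/(2m_0+1)>a$. Let $\mathcal P_0$ be $\mathcal P(4,1/2)$ with smoothness $m_0$, and let $\mathcal P_1$ be $\mathcal P(\nu,a)$ with smoothness $m_1$. There is $\varepsilon>0$ such that, for large $N$, every estimator $\tilde f$ satisfies*
$$\max_{i=0,1}\ \mathcal R_N(\tilde f,\mathcal P_i)/\mathcal R_N^*(\mathcal P_i)\ge N^\varepsilon.$$

When $a<1/2$ and either $p>2$ or $\nu>4$, Theorem 4.1 gives upper bounds by inclusion of classes. We do not claim that these are always sharp.

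## A Proofs

Constants $c,C$ may depend on the parameters of the class, and $N$ is large. In the upper bounds we assume $p\le2$, since a ball with $p>2$ is contained in the one with $p=2$. Then (1) gives
$$\|\alpha_j\|\le\|\alpha_j\|_{\ell_p}\le Rn^{-s},\qquad s\ge\max(\tfrac12,m-\tfrac12),\qquad \tfrac23s\ge\tfrac m{2m+1}.\tag{3}$$

### A.1 Auxiliary results

*Wavelets.* We use three properties.

- (W1) The Fourier coefficients of $\psi_{j,k}$ have modulus at most $n^{-1/2}$. They vanish for $|h|\ge4n/3$ and, if $j\ge0$, for $|h|\le n/3$.
- (W2) $\sum_k\psi_{j,k}^2\le2n$.
- (W3) $|(\int\phi\,\psi_{j,k})_k|_r\le Cn^{-1/2}\|\phi\|_r$ for $1\le r\le\infty$.

The first is part of Meyer's construction. The second follows from the discrete Parseval identity in $k$, since each residue class modulo $n$ contains at most two of the frequencies in (W1). The third follows by interpolation from $\|\psi_{j,k}\|_1\le Cn^{-1/2}$ and $\sum_k|\psi_{j,k}|\le Cn^{1/2}$.

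**Lemma A.1** *For $r\in\{2,6\}$, we have $\|f\|_r\le C$ and $\|f-F_L*f\|_r\le CL^{-1/r}$. The covariance matrix of at most $N$ consecutive observations has operator norm at most $C\log N$.*

*Proof.* By (3) and (W2), the level-$j$ component $f_j$ of $f$ satisfies $\|f_j\|_2\le Rn^{-1/2}$ and $\|f_j\|_\infty\le\sqrt2R$. By (W1), $\|f_j-F_L*f_j\|_2\le C\min(1,n/L)n^{-1/2}$. Interpolate between $L_2$ and $L_\infty$ and sum over $j$. The covariance matrix depends only on the levels with $n<3N$, and their sum is bounded by $C\log N$. □

*Moment inequalities.* Call a family *finitely dependent* if it splits into a bounded number of subfamilies, each consisting of independent variables. The following inequalities for independent variables extend to such families by the triangle inequality. For random functions, write $\|W\|_{r,\mu}=(E\|W\|_r^\mu)^{1/\mu}$.

For centred $W_i$ in an $L_r$ space, with $2\le r<\infty$ and $\mu\ge2$, Pinelis (1994, Proposition 2.1 and Theorem 4.1) gives
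$$\Big\|\sum W_i\Big\|_{r,\mu}\le C_\mu\Big\{\Big(r\sum E\|W_i\|_r^2\Big)^{1/2}+\Big(\sum E\|W_i\|_r^\mu\Big)^{1/\mu}\Big\}.\tag{4}$$
For centred Euclidean vectors and $1\le\mu\le2$, symmetrisation gives the von Bahr–Esseen bound
$$E\Big\|\sum W_i\Big\|^\mu\le C\sum E\|W_i\|^\mu.\tag{5}$$
For nonnegative trigonometric polynomials $Z_i$ of degree at most $N$, put $S=\|\sum Z_i\|_\infty$ and $Z^*=\max_i\|Z_i\|_\infty$. For $1\le\mu\le2$,
$$\|S\|_{(\mu)}\le C\Big\|\sum EZ_i\Big\|_\infty+C\log N\,\|Z^*\|_{(\mu)}.\tag{6}$$
The argument for (6) is standard. Symmetrise, pass to a grid of $O(N)$ frequencies, and apply the sub-Gaussian maximal inequality to the random signs. Since $\sum Z_i^2\le SZ^*$, this gives
$$\|S\|_{(\mu)}\le\Big\|\sum EZ_i\Big\|_\infty+C\big(\log N\,\|S\|_{(\mu)}\|Z^*\|_{(\mu)}\big)^{1/2},$$
and (6) follows.

*Quadratic forms.* Write $\hat U_B(\omega)=\sum_{t\in B}U_te^{-it\omega}$. For a fixed segment, define the symmetric bilinear map
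$$Q_j(U,V)=\Big(T^{-1}\sum_{t,u}\theta_k(t-u)U_tV_u\Big)_k,\qquad\theta_k(h)=\int\psi_{j,k}(\omega)\cos(h\omega),$$
where $t,u$ run over the segment. Its entries are the wavelet coefficients of $T^{-1}\operatorname{Re}(\hat U\overline{\hat V})$, so $y_j=Q_j(X,X)$. Since $EI=F_T*f$, Lemma A.1 gives
$$\|Ey-\alpha\|\le CT^{-1/2}.\tag{7}$$
Here and below, a vector without a level index collects all the levels used by the estimator.

### A.2 A deterministic bound for one segment

Put $\lambda_*=3T^{-1/2}(\|f\|_6+1/\log T)$. Let $D(\xi)$ be the Euclidean distance from $\xi=(\xi_j)_{j\le J}$ to the set $\{v:|v_j|_6\le\lambda_*\text{ for all }j\}$. The function $D$ is 1-Lipschitz.

**Proposition A.1** *For every realisation, the estimator from segment $i$ satisfies*
$$\|\hat f_i-f\|_2\le C\{T^{-m/(2m+1)}+D(y-\alpha)\}.$$

*Proof.* Write $D=D(y-\alpha)$ and $y=\alpha+v+w$, where $|v_j|_6\le\lambda_*$ and $\|w\|=D$. By (3), the levels above $J$ contribute at most $CT^{-m/(2m+1)}$.

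Only levels with $n<3h_T$ affect $F_{h_T}*(I-f)$. On them, $y-\alpha$ has norm at most $D+C(h_T/T)^{1/2}$. Since $\|F_{h_T}\|_2\le h_T^{1/2}$, Lemma A.1 gives
$$\big|\,\|F_{h_T}*I\|_6-\|f\|_6\big|\le C(T^{1/12}D+T^{-1/36}).\tag{8}$$

Suppose first that $D>T^{-1/6}$. Comparison with $d=n$ shows that thresholding moves $y_j$ by at most $\lambda\sqrt n$. The error on the levels $j\le J$ is therefore at most $D+CT^{1/3}(\lambda_*+\lambda)$, which is $O(D)$ by (8).

Now let $D\le T^{-1/6}$. Then (8) gives $2\lambda_*\le\lambda\le CT^{-1/2}$. Fix a level, drop its index, and put $\pi(S)=\lambda^2n^{1/3}|S|^{2/3}$ for sets $S$ of locations. Hölder's inequality gives $\|v_S\|^2\le\pi(S)/4$. The retained set $\hat S$ minimises $\|y_{S^c}\|^2+\pi(S)$, so for every $S$,
$$\|y_{S\setminus\hat S}\|^2+\pi(\hat S)\le\|y_{\hat S\setminus S}\|^2+\pi(S)\le2(\|\alpha_{S^c}\|+\|w\|)^2+\tfrac12\pi(\hat S)+\pi(S).$$
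The error equals $v+w$ on $\hat S$, $v+w-y$ on $S\setminus\hat S$, and $-\alpha$ elsewhere. Its squared norm is thus at most $C\{\|\alpha_{S^c}\|^2+\pi(S)+\|w\|^2\}$.

Choose $j_0$ with $2^{j_0}\asymp T^{1/(2m+1)}$. For $j\le j_0$, let $S$ be the whole level. For $j=j_0+u$ with $u\ge1$, let $S$ index the $d=\lfloor2^{j_0-3u/4}\rfloor$ largest true coefficients. Then
$$\pi(S)\le\lambda^22^{j_0-u/6},\qquad\|\alpha_{S^c}\|^2\le(d+1)^{1-2/p}R^2n^{-2s}\le R^22^{-2mj_0-u/4}.$$
Summation over the levels completes the proof. □

### A.3 Noise under cumulant bounds

**Lemma A.2** *Let $U$ be zero-mean and second-order stationary with spectral density $f_U$. Suppose that it satisfies Assumption 2.1 with $c_kA^k$ in place of $c_k$, where $A\ge1$. For $n\le T^{2/3}$, put $z=\sqrt T\{Q_j(U,U)-EQ_j(U,U)\}$. Then, for every $\mu\ge1$,*
$$\big\|(|z|_6-3\|f_U\|_6)_+\big\|_{(\mu)}\le C_\mu A^2n^{-1/144}.$$

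*Proof. Cumulants.* Expand a joint cumulant of $l\ge2$ coordinates of $z$ over the indecomposable partitions of an $l\times2$ table (Brillinger, 1981, Theorem 2.3.2). Singletons contribute zero. A remaining partition has $v\le l$ classes and defines a connected multigraph, with the classes as vertices and the rows as edges.

Choose a spanning tree. On its edges use $\sum_h|\theta_k(h)|\le Cn^{1/2}$, and on the other edges use $|\theta_k|\le n^{-1/2}$. Summing the time indices from the leaves to the root bounds the term by $CA^{2l}T^{1-l/2}n^{v-1-l/2}$. Hence
$$|\operatorname{cum}(z_{k_1},\dots,z_{k_l})|\le C_lA^{2l}(n/T)^{l/2-1}\le C_lA^{2l}n^{-(l-2)/4}.\tag{9}$$
The case $l=2$, $v=1$ shows that fourth cumulants of $U$ contribute $O(A^4/n)$ to each entry of $\Sigma=\operatorname{cov}(z)$.

*Covariances.* Let $\operatorname{Toe}(\phi)$ be the $T\times T$ Toeplitz matrix with real symbol $\phi$. It is a compression of multiplication by $\phi$, so $\operatorname{Toe}(\phi)^2\preceq\operatorname{Toe}(\phi^2)$. For $\phi=\sum x_k\psi_{j,k}$, let $\Theta$ be the Toeplitz matrix of the even part of $\phi$, and put $\Gamma=\operatorname{Toe}(f_U)$. The remaining part of $x^\top\Sigma x$ is
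$$\frac2T\operatorname{tr}(\Theta\Gamma\Theta\Gamma)\le\frac2T\operatorname{tr}(\Theta^2\Gamma^2)\le2\int\phi^2\,(F_T*f_U^2).$$
Since $\|f_U\|_\infty\le CA^2$, the operator norm of $\Sigma$ is at most $CA^4$, and therefore
$$n^{-1}\sum_{k'}|\Sigma_{kk'}|\le CA^4n^{-1/2}.\tag{10}$$
Taking $\phi=\psi_{j,k}$ and using Jensen's inequality and (W2), we also get $n^{-1}\sum_k\Sigma_{kk}^3\le16\|f_U\|_6^6+CA^{12}/n$. Six points have 15 pairings, so (9) shows that $Z=|z|_6^6$ satisfies
$$EZ\le240\|f_U\|_6^6+CA^{12}n^{-1/4}.$$

*Concentration.* Expand $E(Z-EZ)^{2u}$ as an average over $k_1,\dots,k_{2u}$ of sums of products of cumulants of $z$. The products are indexed by the partitions of a $2u\times6$ table that have no singletons and in which no row is a union of classes.

If at least $u$ rows meet classes of size at least three, (9) bounds the product by $CA^{24u}n^{-u/12}$. Otherwise, more than $u$ rows are joined to another row by a pair, and these pairs contain a forest with at least $u/2$ edges. Averaging over the indices from the leaves, with (10), gives the bound $CA^{24u}n^{-u/4}$.

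Thus $\|Z-EZ\|_{(2u)}\le C_uA^{12}n^{-1/24}$ for every integer $u\ge1$. The lemma follows because $240<3^6$ and $(Z^{1/6}-x)_+\le(Z-x^6)_+^{1/6}$. □

We record a consequence of bounds of this type. Suppose that, for some $\eta>0$ and all $\mu\ge1$ and $j\le J$,
$$\Xi_j:=(\sqrt T|\xi_j|_6-3\|f\|_6)_+\quad\text{satisfies}\quad\|\Xi_j\|_{(\mu)}\le C_\mu n^{-\eta}.\tag{11}$$
Shrinking each level radially gives $D(\xi)^2\le\sum_j(n/T)\Xi_j^21\{\Xi_j>1/\log T\}$. Taking $\mu=2+1/\eta$, we obtain
$$ED(\xi)^2\le CT^{-1}(\log T)^C.\tag{12}$$

*Upper bound in Theorem 3.1(b).* Lemma A.2 with $A=1$ gives (11) for $\xi=y-Ey$. By (7), (12) and Proposition A.1, each $\hat f_i$ has risk $O(N^{-2m/(2m+1)})$. The squared error of the median is at most the sum of the nine squared errors. Taking the positive part and projecting do not increase it. □

### A.4 Decomposition under near-epoch dependence

We telescope over dyadic dependence ranges, as Liu, Xiao and Wu (2013) do for partial sums, but we condition blockwise.

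For $L=1,2,4,\dots$, an *$L$-block* is a set $\{iL+1,\dots,(i+1)L\}$. For $t$ in an $L$-block $B$, put
$$X_t^{[L]}=E(X_t\mid\epsilon_u:\operatorname{dist}(u,B)<L),$$
and let $X^{[L]}=0$ for $L<1$. For $L=\frac12,1,2,\dots$, put $V^L=X^{[2L]}-X^{[L]}$ and $U^L=X^{[2L]}+X^{[L]}$. Assumption 2.2 gives
$$\|X_t-X_t^{[L]}\|_{(\nu)}+\|V_t^L\|_{(\nu)}\le CL^{-a}.\tag{13}$$
The conditioning is the same throughout a block. By Jensen's inequality, bounds on moments of seminorms and on covariance matrices within a block therefore pass from $X$ to $X^{[L]}$.

Fix a segment and a level. Put $Y=X^{[n/16]}$ and $\tilde X=X^{[T/2]}$, and call the $\max(n/16,1)$-blocks *cells*. Then $y_j=\Phi_j+H_j+G_j$, where
$$\Phi_j=Q_j(Y,Y),\qquad H_j=\sum_{\max(n/16,\,1/2)\le L<T/2}Q_j(V^L,U^L),\qquad G_j=Q_j(X,X)-Q_j(\tilde X,\tilde X).$$

For $n<16$ we have $\Phi_j=0$. For $n\ge16$, (W1) shows that $Q_j$ involves only the $O(T/n)$ pairs of cells that are between 5 and 22 places apart. The restrictions of $Y$ to the two cells of such a pair are independent. The corresponding terms of $\Phi_j$ are therefore centred, and they are finitely dependent. Thus
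$$y-\alpha=\Phi+(H-EH)+(G-EG)+(Ey-\alpha).\tag{14}$$

We split $Q_j(V^L,U^L)$ into the finitely dependent terms $Q_j(V^L1_B,U^L)$, where $B$ runs over the $2L$-blocks of the segment. Such a term involves $U^L$ only on $B^+$, the union of the $2L$-blocks of the segment within 22 places of $B$.

Call a variable *local* if it depends only on the innovations at distance less than $T/2$ from its segment. The vectors $\Phi$ and $H$ are local, as is $\tilde X$ on the segment. Local variables of distinct segments of equal parity are independent. The nonlocal part will be controlled by
$$g=\Big\{\sum_{t=1}^N(X_t-\tilde X_t)^2\Big\}^{1/2},\qquad\|g\|_{(\nu)}\le CN^{1/2}T^{-a}.\tag{15}$$

### A.5 Upper bound in Theorem 3.1(a)

We may assume $\nu<4$. Otherwise replace $\nu$ by $(4m+2)/(m+1)$, which enlarges the class and leaves the order of the claimed bound unchanged.

For $2\le r<\infty$ and $\mu\ge2$, put $[U]_{r,\mu}=\sup_B|B|^{-1/2}\|\hat U_B\|_{r,\mu}$, the supremum being over finite intervals. Interpolation gives
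$$\|\hat U_B\|_r\le|B|^{1/2-1/r}\|U1_B\|.\tag{16}$$
Suppose that each $U_t$ is centred and depends only on the $\epsilon_u$ with $|u-t|<\ell$. Splitting $B$ into intervals of length at most $\ell$ and applying (4) and (16), we get
$$[U]_{r,\mu}\le C\ell^{1/2-1/r}\sup_t\|U_t\|_{(\mu)}.\tag{17}$$
Apply this to $X^{(1)}$ and to the differences $X^{(2^{i+1}\ell)}-X^{(2^i\ell)}$. Since $a=1/2$, summation yields
$$[X]_{r,\nu}\le C,\qquad[X-X^{(\ell)}]_{r,\nu}\le C\ell^{-1/r}.\tag{18}$$

*Step 1: the term $H$.* Define $r$ and $r'$ by $2/r=1/2-b$ and $1/r+1/r'=1/2$. Fix $L$ and a $2L$-block $B$. By Bessel's and Hölder's inequalities, the vector that collects $Q_j(V^L1_B,U^L)$ over the levels with $n\le16L$ has norm at most
$$T^{-1}\|\hat V^L_B\|_{r'}\|\hat U^L_{B^+}\|_r.$$
By (13), (16) and (18), its $L^{\nu/2}$ norm is at most $CT^{-1}L^{1/r+1/2}$. By (5), the centred sum over $B$ has $L^{\nu/2}$ norm at most
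$$C(T/L)^{1-b}T^{-1}L^{1/r+1/2}=CT^{-b}L^{-1/r}.$$
Summing over dyadic $L$ gives $\|H-EH\|_{(\nu/2)}\le CT^{-b}$.

*Step 2: the term $G$.* Let $P$ be the Fourier sum of $\tilde X$ over the segment. The same inequalities give
$$\|G\|\le T^{-1}\big(2T^{1/r}g\|P\|_r+T^{1/2}g^2\big)\le2T^{-1/2}g^2+\Psi,\qquad\Psi=T^{2/r-3/2}\|P\|_r^2.$$
The variable $\Psi$ is local, and $\|\Psi\|_{(\nu/2)}\le CT^{-b}$ by (18). With (15), this also gives $\|EG\|\le CT^{-b}$.

*Step 3: the term $\Phi$.* For $n\ge16$, put $\ell=\lceil(n/16)^{b/600}\rceil$ and $x_0=\ell^{2/(\nu-2)}$. Let $\bar X_t$ be $X_t^{(\ell)}1\{|X_t^{(\ell)}|\le x_0\}$ minus its mean. Then $\|X_t^{(\ell)}-\bar X_t\|_{(2)}\le Cx_0^{1-\nu/2}=C/\ell$. By (17) and (18),
$$[X-\bar X]_{12,2}\le C\ell^{-1/12},\qquad[X+\bar X]_{12,2}\le C,\qquad[X\pm\bar X]_{12,\nu}\le C\ell^{1/2}.\tag{19}$$
Write $\Phi_j=Q_j(\bar X,\bar X)+\zeta_j$, where $\zeta_j=Q_j(Y-\bar X,Y+\bar X)$.

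The process $\bar X$ is stationary, $2\ell$-dependent and bounded by $2x_0$. It therefore satisfies the hypothesis of Lemma A.2 with $A=\ell x_0=\ell^{1/b}\le Cn^{1/600}$. By (W1), $EQ_j(\bar X,\bar X)=0$. If $\bar f$ is its spectral density, Minkowski's inequalities give
$$\|F_L*\bar f\|_6^{1/2}\le\|F_L*f\|_6^{1/2}+[X-\bar X]_{12,2}.$$
Letting $L\to\infty$, we find $\|\bar f\|_6\le\|f\|_6+C\ell^{-1/12}$. Hence $Q_j(\bar X,\bar X)$ satisfies (11).

Next, write $\zeta_j=\sum W$ as a sum over pairs of cells. On each cell, $Y\pm\bar X$ is the conditional expectation of $X\pm\bar X$. The two factors of each $W$ are independent, so the terms are centred, and they are finitely dependent. Property (W3) and Hölder's inequality give
$$(E|W|_6^\mu)^{1/\mu}\le CT^{-1}n^{1/2}[X-\bar X]_{12,\mu}[X+\bar X]_{12,\mu}.$$
With $u=T^{-1/2}\ell^{-1/12}$, it follows from (19) that
$$\sum E|W|_6^2\le Cu^2,\qquad\sum E|W|_6^\nu\le C(T/n)(\ell\sqrt n/T)^\nu.$$

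Put $\zeta_j'=\sum W1\{|W|_6\le u\}$ and $\zeta''_j=\zeta_j-\zeta'_j$. Since the $W$ are centred, $|E\zeta'_j|_6\le u^{-1}\sum E|W|_6^2\le Cu$. By (4), every $L^\mu$ norm of $|\zeta_j'|_6$ is at most $C_\mu u$. Thus $\Phi_j-\zeta_j''$ also satisfies (11). For the remainder, subadditivity of $x\mapsto x^{3/4}$ gives
$$E\|\zeta_j''\|^{3/4}\le n^{3/8}u^{3/4-\nu}\sum E|W|_6^\nu\le C\ell^5(n/T)^{(\nu-5/4)/2}\le C\ell^5T^{-(\nu-5/4)/6}.$$
Here $\ell^5\le CT^{1/60}$, while
$$\frac{\nu-5/4}6-\frac{3b}4=\frac{(\nu-23/8)^2+47/64}{6\nu}>\frac1{40}.$$
Summing over the $O(\log T)$ levels, and using (12) and $b<1/2$, we obtain $ED(\Phi)^{3/4}\le CT^{-3b/4}$.

*Step 4: the median.* Combine Steps 1–3 with (7), (14) and Proposition A.1. For each segment,
$$\|\hat f_i-f\|_2\le C\{T^{-m/(2m+1)}+\Delta_i+T^{-1/2}g^2\},$$
where $\Delta_i$ is local and $\Pr(\Delta_i>xT^{-b})\le Cx^{-3/4}$.

Let $\Delta$ be the median of the nine $\Delta_i$. Any five indices include three of equal parity. Hence $\Pr(\Delta>xT^{-b})\le Cx^{-9/4}$, and $E\Delta^2\le CT^{-2b}$.

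At each frequency, the error of the median is at most the largest error among five segments with $\Delta_i\le\Delta$. After projection the error is also at most $2\log N$, so
$$\|\hat f-f\|_2\le C\{T^{-m/(2m+1)}+\Delta+\min(T^{-1/2}g^2,\log N)\}.$$
By (15), the last term has second moment at most $CT^{-\nu/4}(\log N)^{2-\nu/2}$. This is $O(T^{-2b})$, because $\nu/4-2b=(4-\nu)^2/(4\nu)>0$. □

### A.6 Upper bound in Theorem 4.1

In this section, $\lesssim$ hides a factor $C(\log N)^C$.

We may assume $b\le2a$. Indeed, the last term of (2) is nondecreasing in $b$, and at $b=2a$ it equals $2as/(s+1/2)\ge a$. Lowering $\nu$ until $b=2a$ therefore leaves $\rho$ unchanged.

By (3), the levels in use satisfy $n\le N^{\rho/s}\le N^{2/3}$. On these levels,
$$n^{1/2}N^{-2a}\le n^\kappa N^{-b}\le N^{-\rho}.\tag{20}$$
The first inequality uses $b\le2a$. The second uses $\rho\le b$ if $\kappa\le0$, and $\rho\le bs/(s+\kappa)$ otherwise.

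Fix a level. For a union $B$ of cells $\Lambda$, define the seminorm
$$\|U\|_B=\sup_\omega\Big(\sum_{\Lambda\subset B}|\hat U_\Lambda(\omega)|^2\Big)^{1/2}.$$
Only cells at most 22 places apart interact in $Q_j$. For each offset, apply the Cauchy–Schwarz inequality over cells and then Parseval's identity. This gives
$$\|Q_j(V1_B,U)\|\le45\,T^{-1}\|V1_B\|\,\|U\|_{B^+}.\tag{21}$$

**Lemma A.3** *If an $L$-block $B$, with $L\le T$, is a union of cells, then*
$$\big\|\,\|X^{[L]}\|_B\big\|_{(\nu)}^2\lesssim L+n^{1+b-2a}L^{1-b}.$$

*Proof.* Let $L_0$ be the cell length. On a cell $\Lambda$, write $X^{[L_0]}=\sum_{l<L_0}V^l$, with $l$ dyadic, and split each $V^l$ over $2l$-blocks. Apply (4) with $r=\log N$; for polynomials of degree at most $N$, this norm is equivalent to the supremum norm. By (13),
$$\|\hat X^{[L_0]}_\Lambda\|_{\infty,\nu}\lesssim\sum_{l<L_0}(n/l)^{1/2}l^{1-a}\lesssim n^{1-a}.\tag{22}$$

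Now write $X^{[L]}=X^{[L_0]}+\sum_{L_0\le l<L}V^l$. Let $W$ be one of these $O(\log N)$ processes, with $l=L_0$ for the first. For each $l$-block $B'\subset B$, put $Z_{B'}=\sum_{\Lambda\subset B'}|\hat W_\Lambda|^2$. These polynomials are finitely dependent.

Lemma A.1 and conditional Jensen give $EZ_{B'}(\omega)\lesssim l$. Moreover, $\|Z_{B'}\|_\infty$ has $L^{\nu/2}$ norm $\lesssim nl^{1-2a}$. For the first process this is (22), and for the others it follows from $Z_{B'}\le n\|V^l1_{B'}\|^2$. By (6),
$$\big\|\,\|W\|_B^2\big\|_{(\nu/2)}\lesssim L+(L/l)^{1-b}nl^{1-2a}.$$
Since $b\le2a$ and $l\ge n/16$, the lemma follows. □

*The terms $H_j$ and $G_j$.* By (5), (13), (21), Lemma A.3 and (20),
$$\|H_j-EH_j\|_{(\nu/2)}\lesssim\max_{n/16\le L\le T}N^{-b}\big(L^{b-a}+n^{(1+b)/2-a}L^{b/2-a}\big)\lesssim N^{-a}+N^{-b}+n^\kappa N^{-b}\lesssim N^{-\rho}.$$
Put $\gamma=N^{a-1/2}g$, so that $\|\gamma\|_{(\nu)}\lesssim1$. With $B$ the whole segment, put $\Psi_j=T^{-1}N^{1/2-a}\|\tilde X\|_B$. This variable is local. By Lemma A.3, its $L^\nu$ norm is bounded as in the case $L=T$ of the last display, so $\|\Psi_j\|_{(\nu)}\lesssim N^{-\rho}$.

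We have $G_j=2Q_j(X-\tilde X,\tilde X)+Q_j(X-\tilde X,X-\tilde X)$. Applying (21) to the first term and (W2) to the second gives
$$\|G_j\|\lesssim\gamma\Psi_j+n^{1/2}N^{-2a}\gamma^2.$$
In particular, $\|EG_j\|\lesssim N^{-\rho}$ by (20).

*The term $\Phi_j$.* The matrix $(\theta_k(t-u))$ of a pair of cells has squared Frobenius norm at most $n$. By independence and Lemma A.1, the term of $\Phi_{j,k}$ from this pair has variance at most $CT^{-2}n\log^2N$. Hence $E\Phi_{j,k}^2\le CN^{-1}\log^3N$ and $\Pr(|\Phi_{j,k}|>\tau)\le C/\log N$.

*The median.* Call a segment $j$-good if $\|H_j-EH_j\|+\Psi_j\le N^{-\rho}(\log N)^{C_1}$. For a large enough $C_1$, this fails with probability at most $C/\log N$.

Consider local events, one for each segment, each of probability at most $C/\log N$. By splitting according to parity, the probability that at least $M/4$ of them occur is at most $2^M(C/\log N)^{M/8}=O(N^{-3})$. Thus, outside an event of probability $O(N^{-2})$, for every $(j,k)$ more than half of the segments are $j$-good and have $|\Phi_{j,k}|\le\tau$. The exceptional event is negligible because the loss of $\check f$ is bounded.

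Outside it, the coordinatewise median lies within $\tau+w_{j,k}$ of $\alpha_{j,k}$, where $w_{j,k}$ is the sum of $|y_{j,k}-\alpha_{j,k}-\Phi_{j,k}|$ over the $j$-good segments. By (7) and (14),
$$\|w_j\|\lesssim N^{-\rho}(1+\gamma)+n^{1/2}N^{-2a}\gamma^2.$$
After soft thresholding, the coordinate error is at most $\min(|\alpha_{j,k}|,2\tau)+w_{j,k}$. Projection does not increase the error of the level and caps it at $2Rn^{-s}$. Since $s\ge1/2$,
$$E\min(n^{1/2}N^{-2a}\gamma^2,n^{-s})^2\le n^{1/2-s}N^{-2a}E\gamma^2\lesssim N^{-2\rho}.$$
Finally, by (3),
$$\sum_{j,k}\min(\alpha_{j,k}^2,4\tau^2)\le C\sum_j\min(n\tau^2,\tau^{2-p}n^{-sp})\le C\tau^{4m/(2m+1)}\lesssim N^{-2\rho},$$
and the omitted levels contribute $O(N^{-2\rho})$. □

### A.7 Lower bounds and proof of Theorem 4.2

In this section, only (1), $\nu>2$ and $0<a\le1/2$ are assumed. The constants $\sigma,\delta>0$ are small and fixed.

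*Gaussian members of the classes.* Let $f\in B^m_{p,q}(2\sigma^2)$ be even, with $f\ge\sigma^2/2$. Since $\|f_j\|_2\le2\sigma^2n^{-1/2}$, (W1) gives $\|f(\cdot+x)-f\|_2\le C\sigma^2|x|^{1/2}$. The same bound holds for $\sqrt f$ with $\sigma$ in place of $\sigma^2$. Averaging Parseval's identity over $|x|\le2/L$ shows that the Fourier coefficients $\beta_l$ of $\sqrt f$ satisfy $\sum_{|l|\ge L}\beta_l^2\le C\sigma^2/L$. With i.i.d. standard normal $Z_t$, the process $\sum_l\beta_lZ_{t-l}$ therefore lies in $\mathcal P(\nu,1/2)\subset\mathcal P(\nu,a)$ for small $\sigma$.

*(i) Smoothness.* This part is the classical hypercube argument. Take a level with $n\asymp N^{1/(2m+1)}$ and the even functions
$$f=\sigma^2\Big\{1+\delta n^{-m-1/2}\sum_{k<n/2}\pm(\psi_{j,k}+\psi_{j,n-1-k})\Big\}.$$
They satisfy the conditions above. Their covariances have absolute sum at most $C\sigma^2(1+n^{1/2-m})$, so the Gaussian processes also lie in $\mathcal P_{\rm cum}$.

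Changing one sign gives a Kullback–Leibler divergence of at most $C\sigma^{-4}$ times the squared Frobenius distance between the covariance matrices. This is at most $C\delta^2Nn^{-2m-1}\le C\delta^2$. Assouad's lemma gives the lower bound $cn^{-2m}\asymp N^{-2m/(2m+1)}$.

For the other bounds, let $\eta_u$ be i.i.d. and independent of $Z$, equal to each of $\pm1$ with probability $1/(8N)$ and to zero otherwise. With probability at least $1/2$, $\eta_u=0$ for all $-N<u\le N$. In each pair below, this implies that the laws of the sample satisfy $P_1\ge P_0/2$. If $f^0$ and $f^1$ are the two spectra, every estimator then obeys
$$E_0\|\tilde f-f^0\|_2^2+2E_1\|\tilde f-f^1\|_2^2\ge\tfrac12\|f^0-f^1\|_2^2.\tag{23}$$

*(ii) Dependence.* Let $\chi_t$ indicate that $\eta_u\ne0$ for some $u\in(t-N,t]$. Compare $\sigma Z_t$ with $\sigma(1+N^{-a}\chi_t)Z_t$. The approximation error of the second process is at most $C\sigma N^{-a}$ for $1\le L<N$, and is zero for $L\ge N$. Both processes are therefore white noises in $\mathcal P(\nu,a)$. Their variances differ by at least $cN^{-a}$, so (23) gives the lower bound $cN^{-2a}$.

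*(iii) Tails and level shifts.* Let $\ell=1$ or $\ell=\lfloor N^{b/(s+\kappa)}\rfloor$. Since $s+\kappa\ge b$, we have $1\le\ell\le N$. Put
$$V_t=\delta\sigma\ell^{-a}(N/\ell)^{1/\nu}\sum_{t-\ell<u\le t}\eta_u.$$
Rosenthal's inequality gives $\|V_t\|_{(\nu)}\le C\delta\sigma\ell^{-a}$, and $V_t^{(L)}=V_t$ for $L\ge\ell$. Hence $V$ satisfies Assumption 2.2 with constant $C\delta\sigma$. Its spectral density is
$$f_V=\tfrac14\delta^2\sigma^2\ell^{b-2a}N^{-b}F_\ell.$$
The polynomial $F_\ell$ has degree less than $\ell$, and $\|F_\ell\|_p\le\ell^{1-1/p}$. By (W1), (W3) and $s\ge1/2$, both the Besov norm and the supremum norm of $f_V$ are at most $C\delta^2\sigma^2\ell^{s+\kappa}N^{-b}\le C\delta^2\sigma^2$.

Let $P_0$ be the law of the Gaussian process with spectrum $f^0=\sigma^2-f_V$. Let $P_1$ be the law of its sum with $V$, which has the constant spectrum $f^1=\sigma^2$. Both belong to $\mathcal P(\nu,a)$, and $\|f^0-f^1\|_2\asymp\ell^\kappa N^{-b}$. By (23), the two choices of $\ell$ give the lower bounds $cN^{-2b}$ and $cN^{-2bs/(s+\kappa)}$.

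Together, (i)–(iii) complete the proofs of Theorems 3.1 and 4.1. □

*Proof of Theorem 4.2.* Here $b=a$, $\kappa=1/2-a>0$ and $s=m$. Apply the second construction in (iii) with $m=m_0$. The law $P_0$ is Gaussian and lies in $\mathcal P_0$. The law $P_1$ has a constant spectrum, so it lies in $\mathcal P_1$. By (23), one of the two maximal risks is at least $cN^{-2\rho'}$, where $\rho'=am_0/(m_0+\kappa)$.

By Theorems 3.1 and 4.1, the minimax risks of $\mathcal P_0$ and $\mathcal P_1$ are, up to logarithms, $N^{-2\rho_0}$ and $N^{-2\rho_1}$, where $\rho_0=m_0/(2m_0+1)$ and $\rho_1=am_1/(m_1+\kappa)$. Both $\rho_0$ and $\rho_1$ exceed $\rho'$, which proves the theorem. □
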